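# DISTRIBUTIONALLY ROBUST SHRINKAGE: WHEN EXTERNAL SUMMARIES CAN BENEFIT EVERY TARGET POPULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shrinkage lets a small internal study borrow from an external summary without increasing its risk, however different the two studies are. This guarantee concerns one quadratic loss, and hence one target population, whereas a fitted model is used in many. We determine when a single estimator can benefit every population in an ambiguity set while harming none under any shift. The answer is a dimension $\kappa$ attached to the cone of their second-moment matrices: such an estimator exists if and only if $\kappa>2$. The same criterion decides when a normal mean can be improved simultaneously under an arbitrary family of quadratic losses. With $q$ shared covariates, the largest number of populations that can always be protected is $2q-O(\log q)$, and it equals $2q-2$ when $q-1$ is a power of two. For Gaussian covariates and Cressie-Read balls of index $k\le-1$, a safe gain is possible up to Rényi radius $\frac q2\log2+O(\log q)$, and the full efficiency gain survives as $q\to\infty$ exactly when the radius is $o(\sqrt q)$. For $k>-1$, no positive radius permits any gain.

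## 1 INTRODUCTION

Large cohorts often publish the coefficients of a regression on a few common covariates. A smaller study with richer measurements can use them to sharpen its own fit, at the risk of bias if the populations differ. Anonymous (n.d.), cited below as ARI, addresses this through distributionally robust optimization (DRO). It imposes the summary by Cressie-Read reweighting, shrinks the result toward the internal-only estimator, and averages over divergences. Its aim is to gain efficiency without assumptions on the shift. Its risk guarantee, however, is for an oracle weight and a single squared-error loss.

A single loss describes average performance in one population. An estimator can improve that average while making predictions worse for a hospital, an age group or a future cohort (Efron and Morris, 1972). Distributional robustness calls for a guarantee over a set of target populations. We therefore ask when an external summary can help all of them, with no possibility of harming any.

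**Related work.** Constrained maximum likelihood (Chatterjee et al., 2016) gains efficiency when there is no shift. Estes et al. (2018), Han et al. (2024), Yang et al. (2026) and Wang and Lin (2026) use shrinkage to guard against shift. The dominance results in this literature fix one weighting matrix.

Improvement under several losses at once is an older question. Brown (1975) treated weighted sums of coordinatewise losses, which is the diagonal case of our problem, and we claim no novelty there. Shinozaki (1980) studied Stein-type estimators under classes of quadratic losses, and Matsuda and Strawderman (2022) treated matrix quadratic loss. The standard sufficient condition, going back to Bock (1975), is that each loss matrix have trace greater than twice its largest eigenvalue. Eldan et al. (2016) proved that one change of basis achieves this for any $q-1$ positive definite $q\times q$ matrices, but not for every $q$ of them. We know of no earlier necessary and sufficient condition covering arbitrary families and all estimators.

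**Our approach.** A safe correction to the internal estimator is a vector field with positive divergence with respect to every loss matrix. The dual objects are divergence-free matrix-valued measures, which act as least favorable priors on pairs of a shift and a population. We show that only scale-invariant measures matter, and that the smallest possible degree of homogeneity decides the problem. These measures resemble stationary varifolds (Allard, 1972). The degree plays a role like that of the scaling exponent of Armstrong et al. (2011) for scalar elliptic equations.

We prove the following results.

- Safe integration is possible exactly when this degree exceeds two (Theorem 1).
- Any $2q-O(\log q)$ populations can be protected together, about twice what the trace condition gives, while some families of $2q-1$ cannot (Theorem 2 and Corollary 1).
- An explicit estimator retains nearly the full DRO gain once every loss has effective rank much larger than $\sqrt q$ (Theorem 3).
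- For Cressie-Read balls around a Gaussian design, we locate the radius at which the full gain is lost and the radius at which all gain is lost (Theorem 4).

## 2 METHODS

**Problem setup.** We use the two data sources of ARI.

- **Internal data:** $n$ independent observations $(Y_i,W_i)$, where $W=(X^\top,Z^\top)^\top\in\mathbb R^d$ and $X\in\mathbb R^q$. They follow a canonical generalized linear model with mean $m(W^\top\beta)$ and unit dispersion. The maximum likelihood estimator is $\hat\beta_I$.
- **External summary:** the coefficient $\theta^\star$ of the reduced model with mean $m(X^\top\theta)$, treated as exact.

Fix an internal coefficient $\beta_0$ and covariate law $F_0$ compatible with the summary, so that $u=X\{m(W^\top\beta_0)-m(X^\top\theta^\star)\}$ has mean zero. Assume that $J=\mathbb E\{m'(W^\top\beta_0)WW^\top\}$ and $S=\mathbb E(uu^\top)$ are finite and positive definite. Put $\Pi=(I_q,0)^\top\in\mathbb R^{d\times q}$ and $\Omega=\Pi^\top J\Pi+S$.

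**Distributional shift.** The external population enters only through $\theta^\star$, so we hold $\theta^\star$ fixed and move the internal law:
$$\beta=\beta_0+h/\sqrt n,\qquad dF\propto\{1+\tanh(t^\top u/\sqrt n)\}\,dF_0,\qquad (h,t)\in\mathbb R^d\times\mathbb R^q .$$
This allows both conditional and covariate shift. We assume, as usual, that the underlying parametric family is differentiable in quadratic mean and that $\hat\beta_I$ is asymptotically linear with influence function $J^{-1}W\{Y-m(W^\top\beta_0)\}$.

Disagreement with the summary is measured by
$$U_n=n^{-1/2}\sum_{i=1}^nX_i\{Y_i-m(X_i^\top\theta^\star)\}.$$
By Le Cam's third lemma, $(\sqrt n(\hat\beta_I-\beta_0),U_n)$ converges in law to
$$\begin{pmatrix}\hat h\\U\end{pmatrix}\sim\mathcal N\left(\begin{pmatrix}h\\\delta\end{pmatrix},\begin{pmatrix}J^{-1}&\Pi\\\Pi^\top&\Omega\end{pmatrix}\right),\qquad\delta=\Pi^\top Jh+St.\tag{1}$$
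The shift $\delta$ ranges over $\mathbb R^q$. We call $\delta=0$ *no shift*.

**Target populations.** In a population with covariate law $Q$, the mean squared error of the linear predictor is $(\hat\beta-\beta)^\top A_Q(\hat\beta-\beta)$, where $A_Q=\mathbb E_Q(WW^\top)$. An ambiguity set of populations generates a closed convex cone $\mathcal A\ne\{0\}$ of positive semidefinite matrices. Any such cone is allowed below. We write $A_{XX}=\Pi^\top A\Pi$.

A *procedure* is a sequence of estimators for which $\sqrt n(\hat\beta-\beta)$ has a limit law under each $(h,t)$. Let $R_A(h,t)$ be the expected $A$-loss under that law. For $\hat\beta_I$ it equals $\operatorname{tr}(AJ^{-1})$. A procedure is *safe* if
$$R_A(h,t)\le\operatorname{tr}(AJ^{-1})\qquad\text{for all }(h,t)\text{ and all }A\in\mathcal A.$$
Its *gain* is
$$\gamma_A=\operatorname{tr}(AJ^{-1})-\sup_{(h,t):\,\delta=0}R_A(h,t).$$
The supremum gives no credit for shrinking toward a lucky guess of $\beta$. We call $\mathcal A$ *protectable* if some safe procedure has $\gamma_A>0$ for every nonzero $A\in\mathcal A$.

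Under no shift, the DRO estimators of ARI have asymptotic covariance $V=J^{-1}-\Pi\Omega^{-1}\Pi^\top$. Our benchmark is therefore $\gamma_A^{\rm DRO}=\operatorname{tr}(A_{XX}\Omega^{-1})$.

### 2.1 A CRITERION FOR SAFE INTEGRATION

#### 2.1.1 THE SHRINKAGE DIMENSION AND ITS DUAL

For a field $g:\mathbb R^q\to\mathbb R^d$, define
$$\operatorname{div}_Ag=\sum_{i\le d}\sum_{j\le q}A_{ij}\,\partial_jg_i.$$
Let $M$ be a matrix-valued Radon measure on $\mathbb R^q$ with values in $\mathcal A$. We write $dM=A(x)\,d|M|$, where $|M|=\operatorname{tr}M$ and $A(x)$ lies in the compact set $\mathcal A_1=\{A\in\mathcal A:\operatorname{tr}A=1\}$. Call $M$ *balanced* if $M\neq0$ and
$$\int\operatorname{div}_{A(x)}g(x)\,d|M|(x)=0\qquad\text{for all }g\in C^1_c(\mathbb R^q;\mathbb R^d).\tag{2}$$
It has *degree* $s\geq0$ if $M(tB)=t^sM(B)$ for all $t>0$ and all bounded Borel sets $B$. The *shrinkage dimension* of $\mathcal A$ is
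$$\kappa(\mathcal A)=\inf\{s:\text{ some balanced measure has degree }s\}.$$
A fixed matrix times Lebesgue measure is balanced, so $\kappa\le q$.

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. Call $s\ge0$ *attainable* if some smooth field $g$ satisfies, for a constant $C$,
$$|g|+\langle x\rangle|\nabla g|\le C\langle x\rangle^{1-s},\qquad\operatorname{div}_Ag\ge\langle x\rangle^{-s}\quad\text{for all }x\in\mathbb R^q,\ A\in\mathcal A_1.\tag{3}$$

**Proposition 1** (Dual form). *The infimum defining $\kappa(\mathcal A)$ is a minimum, and $s$ is attainable if and only if $s<\kappa(\mathcal A)$.*

The proof is in Appendix A.

#### 2.1.2 THE CHARACTERIZATION

**Theorem 1** (Criterion for safe integration). *The cone $\mathcal A$ is protectable if and only if $\kappa(\mathcal A)>2$. More precisely:*

*(i) If $\kappa>2$, there is a smooth field $g$, depending only on $\mathcal A$ and vanishing at infinity, such that*
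$$\hat\beta=\hat\beta_I-n^{-1/2}g(U_n)\tag{4}$$
*has $R_A(h,t)<\operatorname{tr}(AJ^{-1})$ and $\gamma_A>0$ for all $(h,t)$ and all nonzero $A\in\mathcal A$. In the Gaussian linear model the strict improvement holds in finite samples, for every fixed design of full column rank, every $\beta$ and every $\theta^\star$.*

*(ii) If $M$ is balanced of degree at most $2$, then every safe procedure has $\gamma_{A_0}=0$, where $A_0=M(\{|x|\le1\})\neq0$. If $A_0$ is positive definite, then $\gamma_A=0$ for all $A\in\mathcal A$.*

*Remark* 1. The criterion and the field $g$ do not involve $J$, $S$ or the outcome model. For a single positive definite matrix, $\kappa=q$, and we recover Stein's condition $q\geq3$. Under a fixed shift that violates the moment condition, $|U_n|\to\infty$ in probability, so (4) equals $\hat\beta_I+o_p(n^{-1/2})$.

*Remark* 2. The proof (Appendix B) also covers the classical problem of observing only $\hat h\sim\mathcal N(h,\Sigma)$. Take $d=q$ and $U=\Sigma^{-1}\hat h$. Some estimator of $h$ dominates $\hat h$ under every nonzero loss in $\mathcal A$ if and only if $\kappa(\mathcal A)>2$.

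### 2.2 HOW MANY POPULATIONS CAN BE PROTECTED

The criterion can be decided in cases that the trace condition does not reach.

**Theorem 2** (Protectable and unprotectable families). *Let $q\ge3$.*

*(a) Suppose that $A_{XX}$ is positive definite for every nonzero $A\in\mathcal A$. If there are nonzero $v,v'\in\mathbb R^q$ with $v^\top A_{XX}v'=0$ for all $A\in\mathcal A$, then $\mathcal A$ is protectable.*

*(b) Let $v_1,\dots,v_{2q-1}\in\mathbb R^q$ be such that any $q$ of them are linearly independent. Let $\mathcal A$ be generated by the positive definite matrices $\operatorname{diag}(v_jv_j^\top+\varepsilon I_q,\,I_{d-q})$. For all sufficiently small $\varepsilon>0$, every safe procedure has $\gamma_A=0$ for every $A\in\mathcal A$.*

Part (a) needs just one pair of linear predictors that are orthogonal in all populations. A centered randomized treatment among the shared covariates supplies such a pair. In that case every compact family of positive definite second-moment matrices is protectable. The proof is in Appendix C.

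Let $N(q)$ be the largest $N$ such that every family of $N$ populations with positive definite second moments is protectable. Let $p(q)$ be the smallest number of symmetric $q\times q$ matrices that have no common pair of nonzero vectors with $v^\top Av'=0$. Using non-embedding theorems for real projective spaces, Wang and Xu (2019, Theorem 2.1 and Section 5) show that $p(q)\ge2q-O(\log q)$, and that $p(q)=2q-1$ when $q=2^j+1$, $j\geq1$. Part (a) applies to any $p(q)-1$ populations, which gives the following.

**Corollary 1** (Number of populations). *For $q\geq3$,*
$$p(q)-1\le N(q)\le2q-2.$$
*Hence $N(q)=2q-O(\log q)$, and $N(q)=2q-2$ for $q=3,5,9,17,\dots$*

With three shared covariates, for example, any four populations can be protected, and some families of five cannot.

### 2.3 AN EXPLICIT ESTIMATOR

Theorem 1 does not say how large the gain is. The next estimator gives a quantitative guarantee under the trace condition. Like the empirical Bayes estimator of ARI, it moves $\hat\beta_I$ part of the way toward an efficient integrated estimator. Let $\hat\Omega$ be consistent for $\Omega$.

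**Theorem 3** (Size of the safe gain). *Let $q\geq3$ and $r>2$. Suppose that $\operatorname{tr}(A_{XX}\Omega^{-1})\ge r\,\lambda_{\max}(A_{XX}\Omega^{-1})$ for all $A\in\mathcal A$. Define*
$$\hat\beta=\hat\beta_I-\alpha\big(U_n^\top\hat\Omega^{-1}U_n\big)\,\frac{\Pi\hat\Omega^{-1}U_n}{\sqrt n},\qquad\alpha(\tau)=\frac{r-2}{(\tau-q-2)_++\max\{r,\,2\sqrt{q+2}\}}.\tag{5}$$
*This procedure is safe, and for every $A\in\mathcal A$,*
$$\gamma_A\ge\frac{r-2}{r+3\sqrt{q+2}}\,\gamma_A^{\rm DRO}.$$

*Remark* 3. The James-Stein weight $(r-2)/\tau$ retains at most a fraction $2r/q$ of the DRO gain. The weight in (5) centers $\tau$ near its mean under no shift, and retains nearly all of the gain once $r\gg\sqrt q$. Appendix D gives the proof.

## 3 CRESSIE-READ AMBIGUITY SETS

### 3.1 SETUP

Consider the Gaussian linear model with $F_0=\mathcal N(0,I_d)$, $q\ge3$ and $\beta_{0,Z}\ne0$. Then $\Omega=(1+|\beta_{0,Z}|^2)I_q$. The target populations are the laws $Q$ in a Cressie-Read ball around $F_0$ that have finite second moments and a density $L=dQ/dF_0$. As in ARI, the divergence is
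$$\mathbb E_{F_0}\phi_k(L),\qquad\phi_k(x)=\frac{2(x^{-k}-1)}{k(k+1)},$$
with the usual limiting divergences at $k=0$ and $k=-1$.

For $k<-1$ we measure the radius $\rho$ on the equivalent Rényi scale, so the ball is
$$(-k-1)^{-1}\log\mathbb E_{F_0}L^{-k}\le\rho.$$
At $k=-1$ this means $\mathrm{KL}(Q\|F_0)\le\rho$. At $k=-\infty$ it means $L\le e^\rho$, which covers every subgroup of prevalence at least $e^{-\rho}$. The best fraction of the DRO gain that can be delivered safely to all these populations is
$$\mathrm{Eff}=\sup_{\text{safe procedures}}\ \inf_Q\ \gamma_{A_Q}/\gamma^{\rm DRO}_{A_Q}.$$

### 3.2 RESULTS

**Theorem 4** (Two thresholds).

*(a) If $k>-1$ and the radius is positive, every safe procedure has zero gain in every population.*

*(b) Let $-\infty\le k\le-1$. The ball is protectable if $\rho<\frac{q-1}2\log2-\log q$. All safe gains are zero if $\rho\ge\frac{q-1}2\log2+\log q$. For $k=-1$, the ball is protectable if and only if*
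$$\rho<\frac{q-1}2\log\frac{2(q-1)}q-\frac12\log\frac q2.$$

*(c) Let $q\to\infty$, with $\rho$ and $k\in[-\infty,-1]$ depending on $q$. Then*
$$\mathrm{Eff}\to1\iff\rho/\sqrt q\to0,\qquad\mathrm{Eff}\to0\iff\rho/\sqrt q\to\infty.$$
*In the first case the estimator (5) attains the limit.*

In (c), the limit in $n$ is taken first. The threshold for $k=-1$ is about $0.26$ when $q=4$ and $4.95$ when $q=20$.

The proof (Appendix E) uses a subgroup as the obstructing population, so the bounds for $k=-\infty$ also hold for subgroups alone. One estimator can deliver asymptotically the full DRO gain to every subgroup of prevalence at least $e^{-\rho}$, and harm none under any shift, exactly when $\rho=o(\sqrt q)$. A positive gain remains available down to prevalence $2^{-q/2}$, up to polynomial factors, and no further.

## 4 DISCUSSION

Whether an external summary can be used safely depends on the target populations through the single number $\kappa$. The Cressie-Read index has no first-order effect on the fitted DRO estimator under no shift (ARI, Theorem 2). It has a decisive effect when it describes the populations to be protected: every index above $-1$ rules out a safe gain for a Gaussian design.

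**Future directions.** For general $q$, Corollary 1 leaves a gap of $O(\log q)$. The estimator behind Theorem 2(a) comes from a separation argument, and its gain may be small for nearly singular matrices. An explicit construction with a sharp gain would be useful. Finally, outside the Gaussian linear model our guarantees concern limit laws, and finite-sample error bounds remain to be found.

## REFERENCES

Allard, W. K. (1972). On the first variation of a varifold. *Ann. of Math.* 95.

Anonymous (n.d.). Adaptive robust integration of internal data with external summaries under distributional shift. Manuscript.

Armstrong, S. N., Sirakov, B. and Smart, C. K. (2011). Fundamental solutions of homogeneous fully nonlinear elliptic equations. *Comm. Pure Appl. Math.* 64.

Balan, R., Casazza, P. and Edidin, D. (2006). On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22.

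Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* 3.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42.

Brown, L. D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters). *J. Amer. Statist. Assoc.* 70.

Chatterjee, N., Chen, Y.-H., Maas, P. and Carroll, R. J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. *J. Amer. Statist. Assoc.* 111.

Efron, B. and Morris, C. (1972). Limiting the risk of Bayes and empirical Bayes estimators, Part II. *J. Amer. Statist. Assoc.* 67.

Eldan, R., Nazarov, F. and Peres, Y. (2016). How many matrices can be spectrally balanced simultaneously? arXiv:1606.01680.

Estes, J. P., Mukherjee, B. and Taylor, J. M. G. (2018). Empirical Bayes estimation and prediction using summary-level information from external big data sources adjusting for violations of transportability. *Stat. Biosci.* 10.

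Han, P. et al. (2024). Improving prediction of linear regression models by integrating external information from heterogeneous populations: James-Stein estimators. *Biometrics* 80.

Judge, G. G. and Bock, M. E. (1978). *The Statistical Implications of Pre-Test and Stein-Rule Estimators in Econometrics.* North-Holland.

Matsuda, T. and Strawderman, W. E. (2022). Estimation under matrix quadratic loss and matrix superharmonicity. *Biometrika* 109.

Shinozaki, N. (1980). Estimation of a multivariate normal mean with a class of quadratic loss functions. *J. Amer. Statist. Assoc.* 75.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.* 1.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

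Wang, R. and Lin, X. (2026). Divide-and-shrink: An efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.

Wang, Y. and Xu, Z. (2019). Generalized phase retrieval: measurement number, matrix recovery and beyond. *Appl. Comput. Harmon. Anal.* 47. arXiv:1605.08034.

Yang, Y., Dempsey, W. and Mukherjee, B. (2026). Data integration for estimating subgroup-specific conditional average treatment effects (CATEs) using coarsened external information in randomized trials. arXiv:2604.20667.

## APPENDIX A PROOF OF PROPOSITION 1

Throughout the appendices, $B_R$ is the closed ball of radius $R$ about the origin. We fix a smooth cutoff $0\le\chi\le1$ equal to $1$ on $B_1$ and $0$ outside $B_2$, and put $\chi_R=\chi(\cdot/R)$. We use $\|A\|\le1$ on $\mathcal A_1$ and the product rule
$$\operatorname{div}_A(\varphi g)=\varphi\operatorname{div}_Ag+g^\top A\Pi\nabla\varphi.$$

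**Step 1: if $s$ is attainable, no balanced measure has degree $s'\le s$.** Otherwise, testing (2) with $\chi_Rg$ gives, for $R\geq1$,
$$\int_{B_R}\langle x\rangle^{-s}\,d|M|\le CR^{-s}|M|(B_{2R}\setminus B_R)=C'(2^{s'}-1)R^{s'-s}.$$
The left side is positive and nondecreasing in $R$. If $s'<s$ or $s'=0$, the right side tends to zero. If $s'=s>0$, the right side is bounded, while each dyadic annulus adds at least a fixed amount to the left side. Both cases are impossible.

**Step 2: the first unattainable exponent.** If some $A\in\mathcal A_1$ has $A_{XX}=0$, then $A\Pi=0$. A point mass $A$ at the origin is then balanced of degree $0$, and Step 1 finishes the proof.

Otherwise $\operatorname{tr}A_{XX}$ is bounded away from zero on $\mathcal A_1$. Since
$$\operatorname{div}_A(\langle x\rangle^{-s}\Pi x)\ge(1-s)\langle x\rangle^{-s}\operatorname{tr}A_{XX},$$
every $s<1$ is attainable. Multiplying a field by $\langle x\rangle^{-\varepsilon}$, with $|\varepsilon|$ small, shows that the attainable set is open in $[0,\infty)$. By Step 1 it omits $q$. So there is a smallest unattainable exponent $s\in[1,q]$.

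By Step 1, it suffices to find a balanced measure of this degree $s$. Suppose there is none.

**Step 3: a homogeneous field.** Consider the smooth fields $H$ on $\mathbb R^q\setminus\{0\}$ that are homogeneous of degree $1-s$. The functions $(\omega,A)\mapsto\operatorname{div}_AH(\omega)$ form a linear subspace of $C(\mathbb S^{q-1}\times\mathcal A_1)$. We claim that it contains a strictly positive function.

If it does not, the Hahn-Banach theorem gives a probability measure $\pi$ on $\mathbb S^{q-1}\times\mathcal A_1$ that annihilates the subspace. Then
$$M(B)=\int\!\!\int_0^\infty 1_B(t\omega)\,A\,t^{s-1}\,dt\,d\pi(\omega,A)$$
is a nonzero $\mathcal A$-valued Radon measure of degree $s$.

For $g\in C_c^\infty(\mathbb R^q\setminus\{0\})$, the field $H(x)=\int_0^\infty g(tx)t^{s-2}dt$ is homogeneous of degree $1-s$. The integral in (2) equals $\int\operatorname{div}_AH(\omega)\,d\pi=0$. Equation (2) then holds for all $g\in C_c^\infty(\mathbb R^q)$ with $g(0)=0$, because removing $\chi_\varepsilon g$ changes the integral by $O(|M|(B_{2\varepsilon}))=o(1)$.

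For an arbitrary $g\in C_c^\infty(\mathbb R^q)$, apply this to $g(x)-g(-x)$. It follows that $B\mapsto M(B)+M(-B)$ satisfies (2) for smooth test fields, and by approximation for $C^1_c$ fields. This measure is balanced of degree $s$, a contradiction.

After scaling, we therefore have a homogeneous field with
$$|H|\le C_0|x|^{1-s},\qquad\operatorname{div}_AH\ge|x|^{-s}\quad(x\neq0,\ A\in\mathcal A_1).$$

**Step 4: removing the singularity.** Let $\eta=\min\{1,1/(2C_0)\}$. For $R\ge2$ put
$$b_R(x)=\Big(\frac{R|x|}{R+|x|}\Big)^\eta.$$
Since $|\nabla b_R|\le\eta b_R/|x|$, we have $\operatorname{div}_A(b_RH)\ge\frac12b_R|x|^{-s}$. By minimality of $s$, some field $g$ attains $s-\eta/2$. Define
$$G=K\chi_Rg+(1-\chi)b_RH.$$

On $B_2$, the divergence of the second term is bounded independently of $R$. We fix $K$, independent of $R$, so that $\operatorname{div}_AG\ge1$ there.

Outside $B_2$, the second term contributes at least $\frac12b_R|x|^{-s}$, and $b_R\geq1$. The first term has nonnegative divergence except on $B_{2R}\setminus B_R$, where its divergence is at least $-CKR^{-s+\eta/2}$. On that annulus $b_R\ge(R/2)^\eta$. For large $R$ we thus obtain $\operatorname{div}_AG\ge\frac14|x|^{-s}$ everywhere outside $B_2$.

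Finally $b_R\le R^\eta$, so $G$ satisfies the growth bound in (3). A multiple of $G$ attains $s$, which is a contradiction. $\square$

## APPENDIX B PROOF OF THEOREM 1

### B.1 Sufficiency

By Proposition 1, the exponent $2$ is attainable. Divide the field in (3) by $C^2$. The resulting field $g$ satisfies
$$2\operatorname{div}_Ag-g^\top Ag\ge C^{-2}\langle x\rangle^{-2}\operatorname{tr}A.$$
In (1), $\operatorname{Cov}(\hat h,U)=\Pi$. Gaussian integration by parts (Stein, 1981) gives
$$\operatorname{tr}(AJ^{-1})-R_A(h,t)=\mathbb E_\delta\{2\operatorname{div}_Ag(U)-g(U)^\top Ag(U)\}>0.$$
This depends on $(h,t)$ only through $\delta$, so $\gamma_A>0$.

In the Gaussian linear model with a fixed design, $\sqrt n(\hat\beta_I-\beta)$ has mean zero, is jointly normal with $U_n$, and has covariance exactly $\Pi$ with it. The same computation applies. $\square$

### B.2 Reduction to a function of the discrepancy

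For $U\sim\mathcal N(\delta,\Omega)$, let
$$\Gamma_A(g;\delta)=\mathbb E_\delta\{2g(U)^\top A\Pi\Omega^{-1}(U-\delta)-g(U)^\top Ag(U)\}.$$

**Lemma A1.** *For every safe procedure there is a measurable $g:\mathbb R^q\to\mathbb R^d$ with $\sup_\delta\mathbb E_\delta|g|^2<\infty$ such that*
$$\Gamma_A(g;\delta)\ge0,\qquad\Gamma_A(g;0)\ge\gamma_A\qquad\text{for all }\delta\text{ and }A\in\mathcal A.$$
*Consequently, the smooth field $b(\delta)=\mathbb E_\delta g(U)$ satisfies*
$$2\operatorname{div}_Ab(\delta)\ge\mathbb E_\delta(g^\top Ag)\ge b(\delta)^\top Ab(\delta).\tag{6}$$

*Proof.* The pair $(\hat h,U)$ is an invertible linear function of the limiting score, so (1) is the limit experiment. The asymptotic representation theorem (van der Vaart, 1998, Theorem 8.3) gives a randomized estimator $\hat h-D$ in (1) whose error has the procedure's limit law at every parameter.

Choose $\bar A$ in the relative interior of $\mathcal A$. Every $A\in\mathcal A$ is bounded by a multiple of $\bar A$, so projecting $D$ onto the range of $\bar A$ changes none of the risks. Safety for $\bar A$ and the triangle inequality then give $\mathbb E|D|^2\le C$, uniformly in the parameter.

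Put $\xi=\hat h-\Pi\Omega^{-1}U$ and $\nu=h-\Pi\Omega^{-1}\delta$. Then $\xi\sim\mathcal N(\nu,V)$ is independent of $U$, and $(\nu,\delta)$ ranges over $\mathbb R^d\times\mathbb R^q$. The risk improvement is
$$\mathbb E\{2D^\top A(\xi-\nu)+2D^\top A\Pi\Omega^{-1}(U-\delta)-D^\top AD\}.$$

Average this over $\nu\sim\mathcal N(0,jV)$. The conditional mean of $\xi-\nu$ given the observations is $\xi/(j+1)$, so the first term is $O(j^{-1/2})$. Let $g_j(U)=\mathbb E(D\mid U)$ under this mixture. This function does not depend on $\delta$. Jensen's inequality gives $\mathbb E_\delta|g_j|^2\le C$ and
$$\Gamma_A(g_j;\delta)\ge-O(j^{-1/2}),\qquad\Gamma_A(g_j;0)\ge\gamma_A-O(j^{-1/2}).$$

By weak compactness in $L^2(\mathcal N(0,\Omega))$ and Mazur's lemma, suitable convex combinations of the tails of $(g_j)$ converge almost everywhere to some $g$. The functional $\Gamma_A(\cdot\,;\delta)$ is a constant minus the expectation of a nonnegative convex quadratic. Convexity and Fatou's lemma therefore pass the inequalities to $g$.

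Differentiating under the integral gives $\Gamma_A(g;\delta)=2\operatorname{div}_Ab(\delta)-\mathbb E_\delta(g^\top Ag)$, which proves (6). $\square$

### B.3 Necessity

We use a matrix-valued version of the cutoff argument of Blyth (1951) and Brown (1971). Let $M$ be balanced of degree $s\le2$. For $\varphi\in C_c^\infty$, put
$$I=\int\varphi(\delta)^2\,\mathbb E_\delta\{g^\top A(\delta)g\}\,d|M|(\delta)<\infty.$$
Apply (6), then (2) with the field $\varphi^2b$, and then the Cauchy-Schwarz inequality:
$$I\le-4\int\varphi\,b^\top A(\delta)\Pi\nabla\varphi\,d|M|\le4I^{1/2}\Big(\int|\nabla\varphi|^2d|M|\Big)^{1/2}.$$

Choose $\varphi=1$ on $B_1$ and $\varphi=0$ outside $B_R$, with $|\nabla\varphi(x)|\le C/(|x|\log R)$. Since $|M|(B_t)\le Ct^2$ for $t\ge1$, the last integral is $O(1/\log R)$.

Letting $R\to\infty$ shows that $\mathbb E_\delta\{g^\top A(\delta)g\}=0$ for $|M|$-almost every $\delta\in B_1$. The normal laws are equivalent, so we may replace $\mathbb E_\delta$ by $\mathbb E_0$. Integrating over $B_1$ gives $\mathbb E_0(g^\top A_0g)=0$. Hence $A_0g=0$ almost everywhere, and $0\le\gamma_{A_0}\le\Gamma_{A_0}(g;0)=0$. If $A_0$ is positive definite, then $g=0$ and every gain is zero.

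By Proposition 1, such an $M$ exists whenever $\kappa\le2$. This completes the proof of Theorem 1. $\square$

## APPENDIX C PROOF OF THEOREM 2

### C.1 Part (a)

By Theorem 1, it suffices to rule out a balanced measure $M$ of degree $s\le2$. The $XX$-block of such a measure is again balanced, so we may take $d=q$.

For invertible $P$, the measure $B\mapsto PM(P^{-1}B)P^\top$ is balanced of the same degree, as one sees by testing $M$ with $P^\top g(Px)$. Positive definiteness forces $v$ and $v'$ to be linearly independent. Taking them as the first two rows of $P$, we may assume that, for some $0<c<1$,
$$A_{12}=0,\qquad A\succeq cI\qquad(A\in\mathcal A_1).$$

Write $x=(x_1,x_2,y)$ with $y\in\mathbb R^{q-2}$, and let $\Sigma_\eta=\{|x_2|\le\eta\}$. Fix a smooth odd function $\sigma$ with $\sigma'>0$ on $(-1,1)$ and $\sigma=1$ on $[1,\infty)$. We first estimate the mass of the slab $\Sigma_1$, and then use $A_{12}=0$ to obtain a contradiction inside it.

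**Step 1: $|M|$ has full support.** Suppose that it vanishes on $\{|x-z|<t_0\}$. For $R>t_0$, take a $C^1$ function $\psi$, constant near zero, with $\psi(t)=t^{-2/c}(R-t)_+^2$ for $t\ge t_0$. On $t_0\le|x-z|<R$ we have $t\psi'\le-(2/c)\psi$, so
$$\operatorname{div}_A\{(x-z)\psi(|x-z|)\}\le\psi+c\,t\psi'\le-\psi<0.$$
By (2), $|M|$ vanishes on $\{|x-z|<R\}$ for every $R$. This contradicts $M\ne0$.

**Step 2: an upper bound.** Testing (2) with $e_2\,\sigma(x_2/4)\chi_R$ gives
$$|M|(\Sigma_2\cap B_R)\le CR^{-1}|M|(B_{2R})\le C'R^{s-1}.\tag{7}$$

**Step 3: a lower bound.** Fix a unit vector $y_0\in\mathbb R^{q-2}$, which is possible because $q\ge3$. Let $\varepsilon=c/8$ and
$$\zeta=\big(\varepsilon^2-2|x_2|/c-x_1^2-|y-y_0|^2\big)_+^2,\qquad O=\{\zeta>0\}.$$
The field $e_2\,\sigma(x_2/\eta)\zeta$ is $C^1$, since $\sigma(0)=0$. For $x_2\neq0$,
$$\operatorname{sgn}(x_2)\,e_2^\top A\nabla\zeta\le2\sqrt\zeta\,(-2A_{22}/c+2\varepsilon)\le-2\sqrt\zeta.$$
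For $0<\eta\le1$, equation (2) therefore yields
$$\frac C\eta|M|(\Sigma_\eta\cap O)\ge\int|\sigma(x_2/\eta)|\sqrt\zeta\,d|M|\ge\int|\sigma(x_2)|\sqrt\zeta\,d|M|.$$
The last integral is positive by Step 1. Taking $\eta=2^{-j}$ and using homogeneity, we obtain
$$|M|(\Sigma_1\cap2^jO)\ge c'\,2^{j(s-1)},\qquad j\ge0.\tag{8}$$

**Step 4: a field inside the slab.** Let $\tau=2x_1/(c\langle y\rangle)$ and
$$g=e_1\,\sigma'(x_2/2)\,\sigma(\tau).$$
This field is bounded and supported in $\Sigma_2$. Because $A_{12}=0$, its derivative in $x_2$ does not enter $\operatorname{div}_Ag$. Writing $A_{1y}=(A_{13},\dots,A_{1q})$, we have
$$\operatorname{div}_Ag=\frac{2\sigma'(x_2/2)\sigma'(\tau)}{c\langle y\rangle}\Big(A_{11}-\frac{x_1\,A_{1y}y}{\langle y\rangle^2}\Big)\ge\frac{\sigma'(x_2/2)\sigma'(\tau)}{\langle y\rangle}\geq0.$$
Here we used $|x_1|/\langle y\rangle\le c/2$ wherever $\sigma'(\tau)\ne0$.

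The sets $2^jO$ are disjoint, and $2^jO\subset B_{2^{j+1}}$. On $2^jO$ we have $|\tau|\le\frac12$ and $\langle y\rangle\le2^{j+1}$. Thus $\operatorname{div}_Ag\ge c''2^{-j}$ on $\Sigma_1\cap2^jO$.

Test (2) with $\chi_Rg$, where $R=2^{\ell+1}$. By (7) and (8),
$$\sum_{j=0}^\ell2^{j(s-2)}\le CR^{-1}|M|(\Sigma_2\cap B_{2R})\le C'\,2^{\ell(s-2)}.$$
For $s\le2$, the left side is at least $(\ell+1)2^{\ell(s-2)}$. This is a contradiction for large $\ell$. $\square$

### C.2 Part (b)

Every nonzero matrix in the cone is positive definite, so by Theorem 1 it suffices to prove $\kappa\le2$. Suppose instead that $\kappa>2$ along a sequence $\varepsilon\to0$. The first $q$ components of a field attaining the exponent $2$ give a smooth $g_\varepsilon:\mathbb R^q\to\mathbb R^q$ with $|g_\varepsilon|\le C_\varepsilon/\langle x\rangle$ and
$$L_j^\varepsilon g_\varepsilon:=\partial_{v_j}(v_j^\top g_\varepsilon)+\varepsilon\operatorname{div}g_\varepsilon>0\qquad(1\le j\le2q-1).$$

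**Step 1: normalization.** Let $\operatorname{av}_{z,R}$ denote the average over the ball with center $z$ and radius $R$. The quantity $\sup_{z,R}R^{1/2}\operatorname{av}_{z,R}|g_\varepsilon|$ is finite and positive. Translations, dilations and multiplication by positive constants preserve the differential inequalities. Choosing a ball that nearly attains the supremum, we may therefore assume $\operatorname{av}_{0,1}|g_\varepsilon|=1$ and
$$\operatorname{av}_{z,R}|g_\varepsilon|\le2R^{-1/2}\qquad\text{for all }z,R.\tag{9}$$

**Step 2: compactness.** Fix $R$ and put $f=\chi_Rg_\varepsilon$. Integration by parts and (9) bound $\int\chi_RL_j^\varepsilon g_\varepsilon$ uniformly in $\varepsilon$. The integrand is nonnegative, so
$$\|f\|_1+\sum_j\|L_j^\varepsilon f\|_1\le C_R.$$

At frequency $\xi\ne0$, the symbol of $(L_j^0)_j$ is, up to a constant factor,
$$w\mapsto\big((v_j^\top\xi)(v_j^\top w)\big)_j.$$
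It is injective, because a nonzero vector is orthogonal to at most $q-1$ of the $v_j$. This is the complement property of Balan et al. (2006). For small $\varepsilon$, the symbol of $(L^\varepsilon_j)_j$ consequently has a left inverse that is homogeneous of degree $-1$, with derivatives on the unit sphere bounded uniformly in $\varepsilon$.

Multiply this inverse by a smooth cutoff to frequencies of order $2^\ell$. By scaling, the resulting convolution kernel has $L^1$ norm at most $C2^{-\ell}$. So the corresponding dyadic frequency component of $f$ has $L^1$ norm at most $C_R2^{-\ell}$. Thus $f$ is within $C_R2^{-\ell}$ in $L^1$ of its low-frequency part, whose gradient has $L^1$ norm at most $C_R2^\ell$.

The Kolmogorov-Riesz theorem and a diagonal argument give a subsequence with $g_\varepsilon\to g$ in $L^1_{\rm loc}$. The limit is nonzero, satisfies (9), and has $\partial_{v_j}(v_j^\top g)\ge0$ as a distribution.

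Let $\mathcal G$ be the class of bounded Lipschitz fields satisfying (9) for which every function $t\mapsto v_j^\top g(x+tv_j)$ is nondecreasing. Mollifying the limit at a small scale produces a nonzero member of $\mathcal G$.

**Step 3: $\mathcal G=\{0\}$.** We prove, by downward induction on $\ell=q,\dots,0$, that a field $g\in\mathcal G$ is zero if it is invariant under translation along $\ell$ of the vectors $v_j$. For $\ell=q$ the field is constant, and (9) makes it zero.

Let $\ell<q$, and let $v_j$ be any of the remaining vectors. By the Arzelà-Ascoli theorem, the averages
$$\frac1T\int_0^Tg(x+tv_j)\,dt$$
have locally uniform subsequential limits as $T\to+\infty$ and as $T\to-\infty$. These limits belong to $\mathcal G$ and are invariant along $\ell+1$ of the vectors, so they vanish.

The bounded monotone function $t\mapsto v_j^\top g(x+tv_j)$ therefore tends to zero at both ends, and is identically zero. There are $2q-1-\ell\ge q$ remaining vectors, and they span $\mathbb R^q$. Hence $g=0$.

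The case $\ell=0$ contradicts Step 2. $\square$

## APPENDIX D PROOF OF THEOREM 3

Put $T=\Omega^{-1/2}U\sim\mathcal N(\mu,I_q)$, $\lambda=|\mu|^2$ and $\tilde A=\Omega^{-1/2}A_{XX}\Omega^{-1/2}$. Since $\hat h-\Pi\Omega^{-1}U$ is independent of $U$, the risk improvement of (5) is
$$\Delta=\mathbb E\{2\alpha\,T^\top\tilde A(T-\mu)-\alpha^2\,T^\top\tilde AT\},\qquad\alpha=\alpha(|T|^2).$$

Let $E_j$ denote expectation over $\tau\sim\chi^2_j(\lambda)$. We use the standard identities for bounded Lipschitz $F$ (see Judge and Bock, 1978, for the first two):
$$\mathbb E\{F(|T|^2)T\}=\mu E_{q+2}F,\qquad\mathbb E\{F(|T|^2)TT^\top\}=I\,E_{q+2}F+\mu\mu^\top E_{q+4}F,$$
$$E_{j+2}F-E_jF=2E_{j+2}F'.$$
The third follows by integration by parts, since the densities satisfy $2f_{j+2}'=f_j-f_{j+2}$. These identities give
$$\Delta=\operatorname{tr}\tilde A\;E_{q+2}(2\alpha-\alpha^2)-\mu^\top\tilde A\mu\;E_{q+4}(\alpha^2-4\alpha').\tag{10}$$

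Write $a=r-2$, $b=\max\{r,2\sqrt{q+2}\}$ and $y=(\tau-q-2)_+$, so that $\alpha=a/(y+b)$. Then
$$\alpha^2-4\alpha'\le H:=\frac{a(a+4)}{(y+b)^2}.$$
The trace of the second identity is $E_q(\tau H)=qE_{q+2}H+\lambda E_{q+4}H$. Applying the third identity to $\tau H$ yields
$$\lambda E_{q+4}H=E_{q+2}\{(\tau-q-2)H-2\tau H'\}.$$
The integrand is nonpositive for $\tau<q+2$. For $\tau>q+2$ it equals
$$(a+4)\,\alpha\,\frac{y(y+b)+4(y+q+2)}{(y+b)^2}\le(r+2)\alpha,$$
because $b\ge4$ and $b^2\ge4(q+2)$.

Since $r\alpha\le r-2$, we also have $(r+2)\alpha\le r(2\alpha-\alpha^2)$. Thus $\lambda E_{q+4}H\le rE_{q+2}(2\alpha-\alpha^2)$. By hypothesis $\mu^\top\tilde A\mu\le\lambda\operatorname{tr}\tilde A/r$, so (10) is nonnegative. This proves safety.

At $\mu=0$ we have $\operatorname{tr}\tilde A=\gamma^{\rm DRO}_A$ and $E_{q+2}\,y\le\sqrt{(q+2)/2}$. Using $\alpha\le1$ and Jensen's inequality,
$$E_{q+2}(2\alpha-\alpha^2)\ge\frac a{b+E_{q+2}\,y}\ge\frac{r-2}{r+3\sqrt{q+2}}.\qquad\square$$

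## APPENDIX E PROOF OF THEOREM 4

Let $s(Q)=\operatorname{tr}(A_Q)_{XX}/\lambda_{\max}\{(A_Q)_{XX}\}$, and let $r$ be the infimum of $s(Q)$ over the ball. Since $\Omega$ is a multiple of $I_q$, Theorem 3 applies with this $r$ whenever $r>2$.

**Step 1: a balanced measure from one population.** Take $Q$ in the ball and put $s=s(Q)$. The matrix $A_Q$ is positive definite, because $Q$ has a density. The cone is invariant under orthogonal transformations of $X$ and under $Z\mapsto-Z$.

Average $A_Q$ over the sign change and over the transformations that fix a top eigenvector of its $XX$-block. After rotating and rescaling, we find that $\mathcal A$ contains, for each unit vector $\omega$, a positive definite matrix
$$A(\omega)=\operatorname{diag}\Big(\omega\omega^\top+\frac{s-1}{q-1}(I_q-\omega\omega^\top),\ A_Z\Big),$$
with $A_Z$ independent of $\omega$.

For a $C^1$ field $b$, let $b_X=\Pi^\top b$, and let $f(t)$ be the mean of $\omega^\top b_X(t\omega)$ over the unit sphere. By the divergence theorem, the spherical mean of $\operatorname{div}b_X$ is $f'+(q-1)f/t$. Hence
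$$\operatorname{mean}_\omega\operatorname{div}_{A(\omega)}b(t\omega)=f'(t)+(s-1)f(t)/t.\tag{11}$$
Multiplying by $t^{s-1}$ and integrating shows that $A(x/|x|)\,|x|^{s-q}dx$ is balanced of degree $s$. By Theorem 1(ii), all safe gains are zero if the ball contains a law with $s(Q)\le2$.

**Step 2: part (a).** Let $Q=(1-\varepsilon)F_0+\varepsilon F_1$, where $F_1$ is obtained from $F_0$ by increasing the variance of $X_1$. For $k>-1$ the function $\phi_k$ is decreasing, with $\phi_0(x)=-2\log x$. Since $L\geq1-\varepsilon$, the divergence is at most $\phi_k(1-\varepsilon)$, whatever that variance is. Choose $\varepsilon$ small enough that $Q$ lies in the ball, and then choose the variance large enough that $s(Q)\le2$. Step 1 applies.

**Step 3: the effective rank of a ball.** Let $k\le-1$ and $1<s<q$. Define
$$\Lambda(s)=\frac{q-1}2\log\frac s{s-1},\qquad K(s)=\Lambda(s)+\frac{q-1}2\log\frac{q-1}q-\frac12\log\frac qs.$$
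For $q\geq3$ we have $K(s)\ge\Lambda(s)-\log q$. We claim that
$$\rho<K(s)\ \Rightarrow\ r>s,\qquad\quad\rho\ge\Lambda(s)+\log q\ \Rightarrow\ s(Q)\le s\text{ for some }Q\text{ in the ball}.\tag{12}$$
Rényi divergences increase with their order, so the ball contains $\{L\le e^\rho\}$ and is contained in $\{\mathrm{KL}\le\rho\}$.

For the first implication, obtain $Q_s$ from $F_0$ by giving $X_1$ variance $q/s$ and the other coordinates of $X$ variance $q(s-1)/\{s(q-1)\}$. Then $s(Q_s)=s$ and
$$\log\frac{dQ_s}{dF_0}=K(s)+\frac{q-s}{2q(s-1)}\,(sX_1^2-|X|^2),\qquad\mathrm{KL}(Q_s\|F_0)=K(s).$$
If $s(Q)\le s$, then after a rotation $\mathbb E_Q(sX_1^2-|X|^2)\ge0$. Therefore
$$\mathrm{KL}(Q\|F_0)\ge\mathbb E_Q\log(dQ_s/dF_0)\ge K(s).$$
Continuity of $K$ gives the strict inequality in (12).

For the second implication, condition $F_0$ on $\{sX_1^2\ge|X|^2\}$. This event corresponds to two spherical caps. Each cap has at least the area of its base, and the area of the sphere is at most $2q$ times the volume of the unit ball in $\mathbb R^{q-1}$. The event therefore has probability at least $q^{-1}(1-1/s)^{(q-1)/2}=e^{-\Lambda(s)}/q$. This proves (12).

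**Step 4: part (b).** Take $s=2$ in (12). The impossibility statements follow from Step 1, using $Q_2$ when $k=-1$.

If $r>2$, Theorem 3 gives a positive gain whenever $A_{XX}\ne0$. This covers every nonzero element of the closed cone. Indeed, the inequality $\mathbb E_Q\psi\le\rho+\log\mathbb E_{F_0}e^\psi$, with $\psi=|W|^2/4$, bounds $\mathbb E_Q|W|^2$ above. With $\psi=-t|X|^2$ and $t$ large, it bounds $\mathbb E_Q|X|^2$ away from zero.

**Step 5: an upper bound on the efficiency.** We adapt the differential inequality of Stein (1956). Take any safe procedure, with $g$ and $b$ from Lemma A1. Rescaling $U$ and $g$ leaves the ratios $\Gamma_A/\gamma_A^{\rm DRO}$ unchanged, so we may assume $\Omega=I_q$.

For $s=s(Q)$, equations (6) and (11) and Jensen's inequality give $2f'+2(s-1)f/t\ge f^2$. With $w=tf$, this reads
$$2t\,w'\ge w\{w-2(s-2)\}.$$
If $w$ ever exceeded $2(s-2)_+$, it would blow up at a finite value of $t$, which is impossible for a smooth $b$. Taking the infimum over $Q$ yields
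$$f(t)\le2(r-2)_+/t.$$

Let $\Psi(U)=\operatorname{mean}_\omega\{\omega\exp(t\omega^\top U-t^2/2)\}$ and $\lambda=t^2$. A change of measure gives
$$t-f(t)=\mathbb E_0\{(U-g_X(U))^\top\Psi(U)\},\qquad\mathbb E_0|\Psi|^2=\mathbb E(\omega_1e^{\lambda\omega_1})\le\frac\lambda qe^{\lambda^2/(2q)}.$$
Here $\omega_1$ is a coordinate of a uniform unit vector. The inequality holds because its odd moments vanish and its even moments are at most those of $\mathcal N(0,1/q)$.

The ball contains $F_0$, for which $A=I_d$ and $\Gamma_{I_d}(g;0)\le q-\mathbb E_0|U-g_X(U)|^2$. The Cauchy-Schwarz inequality now gives
$$1-\mathrm{Eff}\ge\Big(1-\frac{2(r-2)_+}\lambda\Big)^2e^{-\lambda^2/(2q)}\qquad\text{for all }\lambda>2(r-2)_+.\tag{13}$$

**Step 6: part (c).** Taking $\lambda=4r$ in (13) shows that $\mathrm{Eff}\to1$ requires $r/\sqrt q\to\infty$. Taking $\lambda=(r\sqrt q)^{1/2}$ shows that $r/\sqrt q\to0$ forces $\mathrm{Eff}\to0$. Theorem 3 supplies the converses of both statements.

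For each fixed $a>0$ we have $\Lambda(a\sqrt q)\sim\sqrt q/(2a)$, while $\log q=o(\sqrt q)$. By (12), $r/\sqrt q\to\infty$ if and only if $\rho/\sqrt q\to0$, and $r/\sqrt q\to0$ if and only if $\rho/\sqrt q\to\infty$. $\square$
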